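\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Coherence of Fractal Networks with\\ Optimally Allocated Link Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first- and second-order noisy consensus when a fixed total gain is divided optimally among the links of a graph. The gains are symmetric and nonnegative, and second-order systems use the same gains for positions and velocities. With equal gains, Patterson and Bamieh found that the fractal dimension does not determine network coherence. We show that optimal allocation largely reverses this conclusion. In every connected graph with $N$ nodes, the sizes of the balls determine the optimal coherence within a factor $O(\log N)$ in first order and $O(\log^2 N)$ in second order. They determine the optimal coherence of the best spanning tree within a constant factor. If all balls of radius $r$ have on the order of $r^{d_f}$ nodes, the scaling therefore depends on $d_f$ alone, unless $d_f=2$ in first order or $d_f=4$ in second order. Both exceptions occur, and both logarithmic factors are sharp. For example, the optimal first-order coherence is of order $\log^2 N$ on the Peano basin and $\log N$ on the two-dimensional torus. For edge-replacement fractals of the exceptional dimension, we prove that only two scalings are possible, and that one effective resistance of the generator decides between them.
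\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that run a consensus algorithm under persistent noise fluctuate around their common average. The mean steady-state variance of these fluctuations is called the \emph{network coherence}. Its growth with the number of agents $N$ limits the size of formation that local feedback can hold together, so one would like to read this growth from the geometry of the network.

On a torus of dimension $d$, first-order coherence is of order $N^{2/d-1}$ for $d<2$, of order $\log N$ for $d=2$, and bounded for $d>2$. Second-order coherence follows the same pattern with $4$ in place of $2$~\cite{BJMP12}. Patterson and Bamieh~\cite{PB14} asked whether the fractal dimension $d_f$ has the same role in self-similar graphs. For tree-like and Vicsek fractals they obtained the much larger orders $N^{1/d_f}$ and $N^{1+2/d_f}$. In particular, the Peano basin and the planar torus both have dimension two, but their first-order coherences are $\sqrt N$ and $\log N$. They left open whether some purely topological measure captures performance. Later studies treated other self-similar graphs~\cite{QZYL17} and graphs with prescribed weights~\cite{DHZ18}.

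The comparison in~\cite{PB14} puts the same gain on every link. On a torus this choice is optimal. On a fractal tree it is wasteful, because a link that serves one leaf receives as much gain as a link that joins two large parts of the network. We therefore ask: \emph{does the fractal dimension determine coherence when each network makes the best use of the same total gain?} Fixing the total gain is equivalent to fixing the mean control variance per node, which is the resource constrained in~\cite{BJMP12}.

We answer this question for symmetric, nonnegative gains, shared between positions and velocities in the second-order case. Let $p\in\{1,2\}$ be the order of the dynamics. From the sizes of the balls of a graph we form $\lfloor\log_2N\rfloor$ numbers $a_j$. For every connected graph, we prove that the optimal coherence with total gain $N$ lies between absolute constant multiples of
\[
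\sum_j a_j^{\,p+1}\qquad\text{and}\qquad\Big(\sum_j a_j\Big)^{p+1}.
\]
The second expression is the exact order for the best spanning tree. For graphs whose balls grow uniformly like $r^{d_f}$, the two bounds agree unless $d_f=2p$. So the answer is yes in every dimension but one, and the first-order example of~\cite{PB14} lies in precisely that dimension. There the answer is no, although the gap shrinks from a power of $N$ to a logarithm. We also find the optimal order for every edge-replacement fractal of dimension $2p$.

The optimization of link gains is a well-known convex problem~\cite{XBK07,GBS08}. The closest earlier work is that of Ghosh, Boyd and Saberi~\cite{GBS08}, who solved the first-order problem on trees and on edge-transitive graphs. To our knowledge, two-sided geometric estimates of this precision for general graphs, the second-order result for general trees, and the classification in dimension $2p$ are new.

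Section~\ref{coh.sec} defines the problem and reviews related quantities. Section~\ref{graphs.sec} introduces the numbers $a_j$ and the graph families. Section~\ref{analysis.sec} contains the analysis, Section~\ref{dim.sec} applies it to the question of dimension, and Section~\ref{concl.sec} concludes.

\section{Network Coherence under a Gain Budget}\label{coh.sec}

Let $G=(V,E)$ be a connected, undirected graph with $N\ge2$ nodes. Each edge $e$ has a gain $\kappa_e\ge0$, and the edges of positive gain are required to connect $V$. The weighted Laplacian $L$ is the symmetric matrix with quadratic form
\[
\En(f):=f^TLf=\sum_{\{x,y\}\in E}\kappa_{xy}\,(f(x)-f(y))^2 .
\]
Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and its pseudo-inverse is $L^+$. We set $J:=I-\frac1N\one\one^T$.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$ is absolute unless we say otherwise. A norm without a subscript is Euclidean.

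\subsection{First-Order and Second-Order Dynamics}

The two systems of~\cite{PB14}, with link-dependent gains, are
\[
\dot\xi=-L\xi+w\qquad\text{and}\qquad\ddot\xi=-L\xi-L\dot\xi+w ,
\]
where $w$ is standard white noise. Their coherence is the steady-state value of $\frac1N\mathbf E\|J\xi\|^2$.

Both systems decouple in an eigenbasis of $L$. In first order, mode $i\ge2$ has variance $1/(2\lambda_i)$. In second order, its position and velocity are uncorrelated, with variances $1/(2\lambda_i^2)$ and $1/(2\lambda_i)$. Hence the coherence of order $p\in\{1,2\}$ is
\[
H_p=\frac1{2N}\sum_{i=2}^N\lambda_i^{-p}.
\]
The same calculation gives the total variance of the feedback term. It equals $\sum_e\kappa_e$ in first order and $\frac{N-1}2+\sum_e\kappa_e$ in second order. This motivates the following budget.

\begin{definition}
For $\beta>0$, the \emph{optimal coherence} $H_p^*(G)$ is the infimum of $H_p$ over all gains with $\sum_e\kappa_e\le\beta N$.
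\end{definition}

The budget limits the average gain, and individual gains may be large. If each gain were instead capped at $\beta$, equal gains would be optimal, because every $\lambda_i$ is nondecreasing in every $\kappa_e$.

\subsection{Related Concepts}

\subsubsection{Minimum total effective resistance}
If the gains are read as conductances, $2N^2H_1$ is the sum of the effective resistances over all unordered pairs of nodes. Equal gains minimize this sum on an edge-transitive graph. On a tree, the optimal $\kappa_e$ is proportional to $\sqrt{n_e(N-n_e)}$, where $n_e$ counts the nodes on one side of $e$~\cite{GBS08}. Optimal gains for vehicle strings are studied in~\cite{LFJ12}. Recently, Tovar et al.~\cite{TVH26} compared the effects of topology and of allocation on a set of standard graphs.

\subsubsection{Fastest mixing Markov process}
Maximizing $\lambda_2$ under the same budget is the problem of~\cite{SBXD06}. Olesker-Taylor and Zanetti~\cite[Theorem~C]{OZ21} achieve $\lambda_2\gtrsim\beta/(\operatorname{diam}G)^2$ on every graph. In dimension $d_f<2p$ this gives $H_p^*=O(\beta^{-p}N^{2p/d_f})$, which we will see is too large by a factor of $N$. To minimize $H_p$, one must control the whole spectrum at once.

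\subsubsection{Optimal channel networks}
By the tree formula above, choosing the best spanning tree in first order amounts, up to constants, to minimizing $\sum_e\sqrt{n_e}$ with $n_e\le N/2$. This is the energy of an optimal channel network in hydrology~\cite{MCF96}. It is also a branched transport cost, for which two is known to be the critical Euclidean dimension~\cite{X03}. The first-order scalings of the particular fractal trees below could be obtained by evaluating this sum. That route does not cover graphs with cycles or second-order dynamics.

\section{Volume Growth and Self-Similar Graphs}\label{graphs.sec}

Let $d(x,y)$ be the number of edges in a shortest path, and let $B(x,r):=\{y:d(x,y)\le r\}$. Neither depends on the gains. Throughout,
\[
n:=\lfloor\log_2N\rfloor,\qquad k_j:=2^{-j}N,\qquad q:=\frac{2p}{p+1}\in\Big\{1,\frac43\Big\}.
\]
Note that $1-q/2=1/(p+1)$.

\begin{definition}\label{profile.def}
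For $j\ge1$, let $\rho_j(x)$ be the least integer $r\ge0$ with $|B(x,r)|>k_j$. The \emph{volume profile} of order $p$ and its sum are
\[
a_j:=\frac{k_j^{\,q/2-1}}{N}\sum_{x\in V}\rho_j(x)^q,\qquad A(G):=\sum_{j=1}^na_j .
\]
\end{definition}

We have $\rho_j\ge1$ for $j\le n$, and $\rho_j=0$ for $j>n$. By minimality,
\begin{equation}\label{open.eq}
|\{y:d(x,y)<\rho_j(x)\}|\le k_j .
\end{equation}

We use the following uniform version of the fractal dimension, also known as Ahlfors regularity.

\begin{definition}\label{dim.def}
A family of graphs has \emph{uniform dimension} $d_f$ if there is a constant $C_0$ such that $C_0^{-1}r^{d_f}\le|B(x,r)|\le C_0r^{d_f}$ for every graph $G$ in the family, every node $x$, and $1\le r\le\operatorname{diam}G$.
\end{definition}

\subsubsection*{Edge-Replacement Fractals}
A \emph{generator} is a connected simple graph $\Gamma$ with $M$ edges and an ordered pair of terminals at distance $\ell\ge2$. Let $G_0$ be a single edge. Obtain $G_{g+1}$ by replacing each edge of $G_g$ with a copy of $\Gamma$, attached at its terminals. A fixed orientation of the edges of $G_0$ and $\Gamma$ specifies which terminal goes to which end.

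The graph $G_g$ has $M^g$ edges and between $M^{g-1}$ and $2M^g$ nodes, and its terminals are at distance $\ell^g$. If $R$ is the resistance between the terminals of $\Gamma$ with unit resistors, the corresponding resistance of $G_g$ is $R^g$. We call $\log M/\log\ell$ the \emph{dimension of the generator}. Degrees may be unbounded, so the family need not satisfy Definition~\ref{dim.def}.

A \emph{cell of level $i$} is the part of $G_g$ that grows from one edge of $G_{g-i}$. It is a copy of $G_i$ and meets the rest of $G_g$ only at its terminals. The greatest distance from the first terminal increases by at most $M\ell^{i-1}$ from $G_{i-1}$ to $G_i$. Hence such a cell has diameter $O(M\ell^i)$.

\subsubsection*{Tree-Like and Vicsek Fractals}
The tree-like fractal with parameter $m$ is generated by a star with $m+2$ edges, with two leaves as terminals. Its dimension is $d_f=\log_2(m+2)$. The case $m=1$ is the T fractal, and $m=2$ is the Peano basin.

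The Vicsek fractal with parameter $v\ge2$ starts from a star with $v$ leaves. Each generation joins $v$ copies of the previous one to the $v$ corners of a central copy~\cite{PB14}. Its dimension is $d_f=\log_3(v+1)$.

Both families have uniform dimension $d_f$. To see this, put $\ell=2$ or $\ell=3$, respectively. For each $i\le g$, generation $g$ is covered by copies of generation $i$, with size of order $\ell^{id_f}$ and diameter of order $\ell^i$. Each copy touches a bounded number of others, and its attachment nodes are at mutual distance of order $\ell^i$. So, for a large constant $C$, a ball of radius $C\ell^i$ contains a copy, and a ball of radius $\ell^i/C$ meets boundedly many.

\section{Coherence Analysis}\label{analysis.sec}

We first bound $H_p^*$ on an arbitrary graph. We then determine its exact order for trees and for edge-replacement fractals of dimension $2p$.

\subsection{Coherence in General Graphs}

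\subsubsection{An allocation of the gains}
We choose centers at every scale and reinforce paths between centers of consecutive scales. The greedy choice of centers is that of density nets~\cite{CDG06}, and bounding a quadratic form along paths is the method of~\cite{DS91}.

Fix $j\ge1$. Scan the nodes in nondecreasing order of $\rho_j$, and make $x$ a center unless an earlier center lies in $B(x,2\rho_j(x))$. When the scan is complete, let $c_j(x)$ be a center nearest to $x$. Distinct centers $c,c'$ satisfy $d(c,c')>2\max\{\rho_j(c),\rho_j(c')\}$, so all of $B(c,\rho_j(c))$ is assigned to $c$. Thus
\begin{equation}\label{centers.eq}
d(x,c_j(x))\le2\rho_j(x),\qquad|c_j^{-1}(c)|>k_j\quad\text{for each center }c .
\end{equation}
In particular, $c_1$ is constant, and $c_j$ is the identity for $j>n$.

For $1\le j\le n$, put $t_j(x):=(k_j\rho_j(x)^2)^{1/(p+1)}$, so that
\begin{equation}\label{t.eq}
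\sum_x\frac{\rho_j(x)^2}{t_j(x)}=\sum_x\frac{t_j(x)^p}{k_j}=Na_j .
\end{equation}
For each pair $(j,x)$, choose a shortest path from $c_{j+1}(x)$ to $c_j(x)$. It has at most $4\rho_j(x)$ edges. Starting from zero gains, add $4\rho_j(x)/t_j(x)$ to the gain of each of these edges. By~(\ref{t.eq}), the total gain is at most $16NA$, where $A=A(G)$.

Given $f\in\mathbb R^V$, let $f_j:=f\circ c_j$ and $h_j:=f_{j+1}-f_j$. The Cauchy--Schwarz inequality along each path gives
\begin{equation}\label{paths.eq}
\sum_{j=1}^n\sum_x\frac{h_j(x)^2}{t_j(x)}\le\En(f).
\end{equation}

Let $P_j$ be the matrix that averages over each fiber of $c_j$. It is doubly stochastic, its entries are at most $1/k_j$, and $P_jf_j=f_j$. For $0\le j\le n$, set $U_j:=P_{n+1}P_n\cdots P_{j+1}$. Then $U_jh_j=U_jf_{j+1}-U_{j-1}f_j$. Since $U_n=I$, $f_{n+1}=f$, and $f_1$ is constant, summing gives
\begin{equation}\label{tele.eq}
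f-f_1=\sum_{j=1}^nU_jh_j .
\end{equation}
By~(\ref{paths.eq}) and~(\ref{tele.eq}), $\En(f)=0$ only for constant $f$. So the edges of positive gain connect $V$.

Define $\Sigma:=\sum_{j=1}^nU_j\diag(t_j)U_j^T$. For $z\perp\one$, the same two equations and Cauchy--Schwarz give
\[
(z^Tf)^2=\Big(\sum_j(U_j^Tz)^Th_j\Big)^2\le(z^T\Sigma z)\,\En(f).
\]
Taking $f=L^+z$ shows that $L^+\preceq J\Sigma J$. Therefore $2NH_p\le\tr(\Sigma^p)$.

To estimate this trace, let $K_{ij}:=U_i^TU_j$. This matrix is doubly stochastic, so its spectral norm is at most one. It is also a stochastic matrix multiplied on the right by $P_{j+1}$, so its entries are at most $2/k_j$. In first order, (\ref{t.eq}) gives
\[
\tr\Sigma=\sum_{j,x}t_j(x)K_{jj}(x,x)\le2NA .
\]
In second order, $\tr(\Sigma^2)$ is a sum of terms that are symmetric in $(i,j)$. For $i\ge j$, the term is
\[
\sum_{x,y}t_i(x)K_{ij}(x,y)^2t_j(y)\le\frac2{k_j}\|t_i\|\,\|t_j\|=2N\,2^{-(i-j)/2}\sqrt{a_ia_j}.
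\]
Since $\sum_{s\in\mathbb Z}2^{-|s|/2}<6$ and $2\sqrt{a_ia_j}\le a_i+a_j$, we obtain $\tr(\Sigma^2)\le12NA$.

Finally, multiply all gains by $\beta/(16A)$. They now meet the budget, and
\begin{equation}\label{upper.eq}
H_p^*(G)\le6\cdot16^p\,\beta^{-p}A(G)^{p+1}.
\end{equation}

\subsubsection{A lower bound for all allocations}
It is classical that disjointly supported test functions force small eigenvalues. We need a version in which overlapping functions of different scales contribute additively.

Call $\phi:V\to[0,1]$ a \emph{$\delta$-bump of scale $k$} if its support has at most $k$ nodes and $\phi=1$ on a designated set $S$, its \emph{core}, with $|S|\ge\delta k$.

\begin{lemma}\label{bump.lem}
Let $\delta>0$. Consider finitely many scales $k\in[1,N/2]$, any two of which differ by a factor of at least two. For each scale, let $\mathcal F_k$ be a family of $\delta$-bumps of scale $k$ with pairwise disjoint cores. Then, for any gains,
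\[
H_p\gtrsim\frac{\delta^{p+1}}N\sum_k\sum_{\phi\in\mathcal F_k}\Big(\frac k{\En(\phi)}\Big)^p .
\]
\end{lemma}

\begin{IEEEproof}
Let $\psi_i$ be orthonormal eigenvectors of $L$, and define
\[
\nu_x(\lambda):=\sum_{i\ge2:\ \lambda_i\le\lambda}\psi_i(x)^2 .
\]
Take $\phi\in\mathcal F_k$ with core $S$. The function $f=J\phi$ satisfies $f\ge1/2$ on $S$ and $\|f\|^2\le k$. Let $\Lambda:=32\En(\phi)/|S|$, and let $\Pi$ project onto the span of the $\psi_i$ with $0<\lambda_i\le\Lambda$. Then
\[
\|f-\Pi f\|^2\le\En(\phi)/\Lambda=|S|/32 .
\]
So $(\Pi f)(x)\ge1/4$ for at least half of the nodes $x\in S$. At these nodes, Cauchy--Schwarz gives $\nu_x(\Lambda)\ge1/(16k)$, and we set $\tau_k(x):=1/\Lambda$. Do this for every $\phi\in\mathcal F_k$, and set $\tau_k:=0$ at all remaining nodes.

Because the scales are geometrically separated, for every $x$ and $t>0$,
\[
\nu_x(1/t)\ge\frac1{32}\sum_{k:\ \tau_k(x)\ge t}\frac1k .
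\]
It follows that
\[
2NH_p=\sum_x\int_0^\infty pt^{p-1}\nu_x(1/t)\,dt\ge\frac1{32}\sum_k\sum_x\frac{\tau_k(x)^p}k
\ge\frac1{32}\sum_k\sum_{\phi\in\mathcal F_k}\frac\delta2\Big(\frac{\delta k}{32\En(\phi)}\Big)^p .
\]
\end{IEEEproof}

We combine the lemma with H\"older's inequality in the form
\begin{equation}\label{holder.eq}
\sum_i\Big(\frac{y_i}{W_i}\Big)^p\ge\frac{\big(\sum_iy_i^{q/2}\big)^{p+1}}{\big(\sum_iW_i\big)^p},\qquad y_i,W_i>0 .
\end{equation}

Call $x$ \emph{good at level $j\le n$} if $\rho_{j+15}(x)\le\rho_j(x)/8$. Let $a_j'$ be the part of $a_j$ contributed by good nodes. At the other nodes $\rho_j<8\rho_{j+15}$. Since $8^q2^{-15/(p+1)}\le1/2$, we have $a_j\le a_j'+\frac12a_{j+15}$. Hence
\begin{equation}\label{good.eq}
\|a\|_{p+1}\le2\|a'\|_{p+1}.
\end{equation}

Fix gains within the budget and a level $j\le n$. Put $X(x):=\{y:d(x,y)<\rho_j(x)/4\}$. Scan the good nodes in nonincreasing order of $\rho_j$, and select $c$ if $X(c)$ is disjoint from the sets of all previously selected nodes. For every good $x$ there is then a selected $c$ with $\rho_j(c)\ge\rho_j(x)$ and $d(x,c)<\rho_j(c)/2$. By~(\ref{open.eq}), each $c$ serves at most $k_j$ nodes in this way. Thus
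\begin{equation}\label{select.eq}
\sum_{c\text{ selected}}\big(k_j\rho_j(c)^2\big)^{q/2}\ge Na_j' .
\end{equation}

For each selected $c$, define
\[
\phi_c(y):=\min\big\{1,\ \max\{0,\ 2-8d(c,y)/\rho_j(c)\}\big\}.
\]
Its support is $X(c)$. Since $c$ is good, $\phi_c$ is a $2^{-15}$-bump of scale $k_j$ with core $B(c,\rho_j(c)/8)$. Let $W_c$ be the total gain of the edges with an endpoint in $X(c)$. Then $\En(\phi_c)\le64W_c/\rho_j(c)^2$ and $\sum_cW_c\le2\beta N$. By~(\ref{holder.eq}) and~(\ref{select.eq}),
\[
\sum_c\Big(\frac{k_j}{\En(\phi_c)}\Big)^p\gtrsim N\beta^{-p}(a_j')^{p+1}.
\]
Summing over $j$ with Lemma~\ref{bump.lem}, and using~(\ref{good.eq}) and~(\ref{upper.eq}), proves our first theorem.

\begin{theorem}\label{general.thm}
For every connected graph $G$ and $p\in\{1,2\}$,
\[
\frac1{\beta^p}\sum_{j=1}^na_j^{\,p+1}\ \lesssim\ H_p^*(G)\ \lesssim\ \frac1{\beta^p}\Big(\sum_{j=1}^na_j\Big)^{p+1},
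\]
with absolute constants.
\end{theorem}

By H\"older's inequality, the two expressions differ by a factor of at most $n^p\le(\log_2N)^p$.

\subsection{Coherence in Trees}\label{trees.sec}

The lower bound above allows every scale to use the whole budget. In a tree, different scales depend on different edges and must share it.

Let $T$ be a rooted tree. For an edge $e$, let $D_e$ be the set of nodes that $e$ separates from the root. Say that $e$ has \emph{level} $i\in\{0,\dots,n\}$ if $k_{i+1}<|D_e|\le k_i$. An edge of level $i$ has at most one child edge of level $i$. The edges of level $i$ therefore split into maximal descending paths, which we call \emph{branches}.

If one edge of level $i$ lies below another, all edges between them have level $i$. Hence distinct branches of the same level have disjoint sets of descendants. Writing $|\pi|$ for the number of edges of a branch $\pi$, define
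\[
z_i:=k_i^{q/2}\sum_{\pi\text{ of level }i}|\pi|^q,\qquad Z(T):=\sum_{i=0}^nz_i .
\]

Now root $T$ at a centroid, so that $|D_e|\le N/2$ for all $e$ and level $0$ is empty. For a branch $\pi$ of level $i$, the function
\[
\phi_\pi:=\frac1{|\pi|}\sum_{e\in\pi}\one_{D_e}
\]
is a $\frac12$-bump of scale $k_i$. Its core is the set $D_e$ of the lowest edge of $\pi$, and $\En(\phi_\pi)=|\pi|^{-2}\sum_{e\in\pi}\kappa_e$. The branches of all levels together partition the edges. We can thus apply Lemma~\ref{bump.lem}, and then~(\ref{holder.eq}) to all branches at once, to obtain
\begin{equation}\label{treelower.eq}
H_p^*(T)\gtrsim\beta^{-p}\big(Z(T)/N\big)^{p+1}.
\end{equation}

Two purely geometric facts relate $Z$ to the volume profile. They are proved in Appendix~\ref{tree.app}.

\begin{lemma}\label{tree.lem}
(a) Every rooted tree $T$ satisfies $NA(T)\lesssim Z(T)$.
(b) Every connected graph $G$ has a rooted spanning tree $T$ with $Z(T)\lesssim NA(G)$.
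\end{lemma}

Part (a), together with~(\ref{treelower.eq}) and~(\ref{upper.eq}), gives $H_p^*(T)\asymp\beta^{-p}A(T)^{p+1}$ for every tree. Deleting edges can only increase distances, so every spanning tree of $G$ has $A(T)\ge A(G)$. By (a) and (b), some spanning tree has $A(T)\lesssim A(G)$. We have proved the following.

\begin{theorem}\label{tree.thm}
For every connected graph $G$ and $p\in\{1,2\}$, the minimum over spanning trees $T$ of $G$ satisfies
\[
\min_TH_p^*(T)\asymp\frac1{\beta^p}A(G)^{p+1}\lesssim(\log N)^p\,H_p^*(G),
\]
with absolute constants. In particular, the upper bound of Theorem~\ref{general.thm} is the exact order of $H_p^*(G)$ whenever $G$ is a tree.
\end{theorem}

\subsection{Edge-Replacement Fractals of Dimension $2p$}

Let $G=G_g$ come from a generator $\Gamma$ with $M=\ell^{2p}$. In this subsection constants may depend on $\Gamma$, so we may assume that $g$ is large.

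Every node lies in a cell of each level $i\le g$. Such a cell has on the order of $M^i$ nodes and diameter $O(\ell^i)$. Hence $\rho_j\lesssim k_j^{1/(2p)}$ and $a_j\lesssim1$. By~(\ref{upper.eq}),
\begin{equation}\label{critupper.eq}
H_p^*(G)\lesssim\beta^{-p}(\log N)^{p+1}.
\end{equation}

\subsubsection{A recursion for conductances}
Fix gains within the budget. We use only cells of even level. A cell $Q$ of level $2i\ge2$ consists of $M^2$ cells of level $2i-2$, its \emph{children}, arranged like the edges of $G_2$.

Let $C(Q)$ be the effective conductance between the terminals of $Q$. It is the least energy, on the edges of $Q$, of a potential with terminal values $0$ and $1$. A minimizer can be taken with values in $[0,1]$. For $Q$ of level $2i$, define
\[
\theta(Q):=(\ell^2/M)^{2i}\,C(Q).
\]
For $i\ge1$, let $\bar\theta(Q)$ be the mean of $\theta$ over the children of $Q$. If $y$ lists the children's values of $\theta$, then $\theta(Q)=\Psi(y)$, where $\Psi(y)$ is $(\ell^2/M)^2$ times the effective conductance of $G_2$ with edge conductances $y$.

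The map $\Psi$ is nondecreasing and homogeneous of degree one, and
\[
\Psi(\one)=\Big(\frac{\ell^2}{MR}\Big)^2 .
\]
On $G_2$, use the potential $\min\{1,d(o,\cdot)/\ell^2\}$, where $o$ is the first terminal. This shows that $\Psi(y)$ is at most the mean of $y$. Hence $R\ge\ell^2/M$ and $\theta(Q)\le\bar\theta(Q)$. Writing $\langle\cdot\rangle_i$ for the average over cells of level $2i$, we obtain
\begin{equation}\label{mean.eq}
\langle\bar\theta\rangle_i=\langle\theta\rangle_{i-1}\le\langle\theta\rangle_0=M^{-g}\sum_e\kappa_e\le2\beta .
\end{equation}

Let $h$ be the largest integer with $2M^{2h}\le N/2$. Then $2h\le g$ and $h\asymp\log N$. Consider a cell $Q$ of level $2i$, where $1\le i\le h$. Since $\ell^2\ge4$, some child $Q'$ contains neither terminal of $Q$. Let $\phi_Q$ equal $1$ on $Q'$, and let it equal $0$ outside $Q$ and at all other terminals of children. Extend it to the remaining children with least energy and with values in $[0,1]$.

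This is a $\delta$-bump of scale $2M^{2i}$ with core $Q'$, where $\delta$ depends only on $\Gamma$. The cores at one level are disjoint. Moreover, $\En(\phi_Q)$ is at most the sum of the conductances of the children, so
\[
\En(\phi_Q)\lesssim(M/\ell^2)^{2i}\,\bar\theta(Q).
\]
There are $M^{g-2i}$ cells of level $2i$, and $\ell^{4ip}=M^{2i}$. Lemma~\ref{bump.lem} therefore gives
\begin{equation}\label{cells.eq}
H_p\gtrsim\sum_{i=1}^h\langle\bar\theta^{-p}\rangle_i .
\end{equation}
By~(\ref{mean.eq}) and Jensen's inequality, $H_p^*(G)\gtrsim\beta^{-p}\log N$. Appendix~\ref{equal.app} shows that equal gains attain this order when $R=\ell^2/M$.

\subsubsection{The case $R>\ell^2/M$}
Here $\Psi(\one)<1$. A cell must then either lose conductance or distribute it unevenly among its children. One convex function accounts for both effects.

Choose $\eta\in(0,1)$ with $(1+\eta)\Psi(\one)\le1-\eta$. For a threshold $\tau>0$, let
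\[
F(y):=y-\tau\ln(1+y/\tau),\qquad y\ge0 .
\]
This function is increasing and convex, with $0\le F(y)\le y$ and $F''(y)=\tau/(y+\tau)^2$. Let $\Delta(Q)$ be the mean of $F(\theta)$ over the children of $Q$, minus $F(\theta(Q))$. By Jensen's inequality and $\theta\le\bar\theta$, we have $\Delta(Q)\ge0$.

Suppose that $\bar\theta=\bar\theta(Q)\ge\tau$. There are two cases.
\begin{itemize}
\item Every child has value at most $(1+\eta)\bar\theta$. Then $\theta(Q)\le(1-\eta)\bar\theta$. By convexity and $F(0)=0$,
\[
\Delta(Q)\ge F(\bar\theta)-F((1-\eta)\bar\theta)\ge\eta F(\bar\theta)\ge\eta(1-\ln2)\,\tau .
\]
\item Some child has value above $(1+\eta)\bar\theta$. The quantity $\Delta(Q)$ is at least the mean, over the children's values $y$, of the nonnegative terms $F(y)-F(\bar\theta)-F'(\bar\theta)(y-\bar\theta)$. Since $F''\ge\tau/(9\bar\theta^2)$ on $[\bar\theta,2\bar\theta]$, this child alone gives $\Delta(Q)\ge\eta^2\tau/(18M^2)$.
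\end{itemize}
In both cases $\Delta(Q)\ge\varepsilon\tau$, where $\varepsilon:=\eta^2/(18M^2)$. On the other hand, the averages of $\Delta$ telescope:
\[
\sum_{i=1}^h\langle\Delta\rangle_i=\langle F(\theta)\rangle_0-\langle F(\theta)\rangle_h\le2\beta .
\]
Take $\tau=4\beta/(\varepsilon h)$. The fractions of cells with $\bar\theta\ge\tau$ then sum to at most $h/2$ over the $h$ levels. By~(\ref{cells.eq}),
\[
H_p\gtrsim\frac h2\,\tau^{-p}\gtrsim\beta^{-p}h^{p+1}.
\]
This matches~(\ref{critupper.eq}) and completes the classification.

\begin{theorem}\label{dichotomy.thm}
Let $p\in\{1,2\}$. Consider a generator with $M=\ell^{2p}$ edges, terminal distance $\ell\ge2$, and terminal resistance $R$. Then $R\ge\ell^2/M$ and, with constants that depend only on the generator,
\[
H_p^*(G_g)\asymp\frac1{\beta^p}
\begin{cases}
\log N,&R=\ell^2/M,\\
(\log N)^{p+1},&R>\ell^2/M .
\end{cases}
\]
In the first case, equal gains attain the optimal order.
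\end{theorem}

For example, take $p=1$, $\ell=2$ and $M=4$. The four-cycle with opposite terminals has $R=1$ and gives $\log N$. The generator of the Peano basin has $R=2$ and gives $\log^2N$.

\section{Optimal Coherence and Graph Dimension}\label{dim.sec}

Consider a family of uniform dimension $d_f$, and let $j\le n$. We have $k_j<C_0\rho_j(x)^{d_f}$. Also, either $\rho_j(x)=1$ or $C_0^{-1}(\rho_j(x)-1)^{d_f}\le k_j$. Hence, with constants depending on $d_f$ and $C_0$,
\[
\rho_j(x)\asymp k_j^{1/d_f},\qquad a_j^{\,p+1}\asymp k_j^{\,2p/d_f-1}.
\]
If $d_f\ne2p$, both sums in Theorem~\ref{general.thm} are comparable to geometric series. They are dominated by $j=1$ when $d_f<2p$, and by $j=n$ when $d_f>2p$. If $d_f=2p$, all $n$ terms are of order one. This answers the question posed in the introduction.

\begin{theorem}\label{dimension.thm}
Let $p\in\{1,2\}$. For a family of graphs of uniform dimension $d_f$, with constants that depend only on $d_f$ and $C_0$,
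\[
H_p^*\asymp\frac1{\beta^p}
\begin{cases}
N^{2p/d_f-1},&d_f<2p,\\
1,&d_f>2p .
\end{cases}
\]
If $d_f=2p$, then $\log N\lesssim\beta^pH_p^*\lesssim(\log N)^{p+1}$.
\end{theorem}

Both extremes occur when $d_f=2p$. The torus of that dimension has $H_p\asymp\beta^{-p}\log N$ with equal gains~\cite{BJMP12}. By Theorem~\ref{tree.thm}, every family of trees of that uniform dimension has $H_p^*\asymp\beta^{-p}(\log N)^{p+1}$. Examples are the Peano basin for $p=1$ and the tree-like fractal with $m=14$ for $p=2$.

These trees and tori have comparable ball sizes at every radius. So no estimate that uses ball sizes only up to constant factors can improve on the gap $(\log N)^p$ in Theorem~\ref{general.thm}. The same tori show that the factor $(\log N)^p$ in Theorem~\ref{tree.thm} is sharp.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Orders of coherence for $\beta=1$. The equal-gain columns are from~\cite{BJMP12,PB14}. Decimals are rounded.}
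\label{scalings.tab}
\begin{tabular}{l|c|cc|cc}
&&\multicolumn{2}{c|}{\textbf{First order}}&\multicolumn{2}{c}{\textbf{Second order}}\\
\textbf{Network}&$d_f$&Equal&Optimal&Equal&Optimal\\\hline
Ring&1&$N$&$N$&$N^3$&$N^3$\\
Vicsek fractal, $v=4$&1.46&$N^{0.68}$&$N^{0.37}$&$N^{2.37}$&$N^{1.73}$\\
T fractal&1.58&$N^{0.63}$&$N^{0.26}$&$N^{2.26}$&$N^{1.52}$\\
Peano basin&2&$N^{1/2}$&$\log^2N$&$N^2$&$N$\\
Two-dimensional torus&2&$\log N$&$\log N$&$N$&$N$\\
Tree-like fractal, $m=6$&3&$N^{1/3}$&$1$&$N^{5/3}$&$N^{1/3}$\\
Tree-like fractal, $m=14$&4&$N^{1/4}$&$1$&$N^{3/2}$&$\log^3N$\\
Four-dimensional torus&4&$1$&$1$&$\log N$&$\log N$
\end{tabular}
\end{table}

Table~\ref{scalings.tab} collects examples. Patterson and Bamieh observed that their equal-gain scalings can be written as $N^{2p/d_s-1}$, where $d_s$ is the spectral dimension. They also noted that $d_s$ is not easily related to the topology. For their fractals with $d_f<2p$, Theorem~\ref{dimension.thm} says that optimal allocation replaces $d_s$ in this formula by $d_f$, which is found by counting nodes. For $d_f>2p$, it makes the coherence bounded, even though these graphs are trees of bounded degree.

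\section{Conclusion}\label{concl.sec}

When a budget of symmetric, nonnegative link gains is allocated optimally, volume growth determines the coherence of every connected graph up to a factor $O(\log N)$ in first order and $O(\log^2N)$ in second order. The same factors are the most that can be gained by using cycles rather than a spanning tree. For families of uniform dimension, the dimension fixes the scaling except at $d_f=2$ in first order and $d_f=4$ in second order. In those dimensions, edge-replacement fractals fall into two classes, distinguished by the resistance of the generator. We do not know a comparably simple geometric quantity that gives the optimal coherence of every graph within a constant factor.

\appendices

\section{Derivations for Trees}\label{tree.app}

We prove Lemma~\ref{tree.lem}. Both parts use the following consequence of Young's convolution inequality in $\ell_q$. For finite nonnegative sequences,
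\begin{equation}\label{young.eq}
\alpha_j^{1/q}\lesssim\sum_i\big(2^{-|i-j|/3}\gamma_i\big)^{1/q}\ \text{ for all }j
\quad\Longrightarrow\quad\sum_j\alpha_j\lesssim\sum_i\gamma_i .
\end{equation}
We also use that $q/2$ and $1-q/2$ are both at least $1/3$.

\subsection*{Part (a)}
Label the nodes by $\mathbb Z_N$ in depth-first preorder, so that each $D_e$ is an interval. Fix $j\le n$, and let $K:=2\lfloor k_j\rfloor\le N$. By~(\ref{open.eq}), at least half of the nodes $x,x+1,\dots,x+K-1$ are at distance at least $\rho_j(x)$ from $x$. Averaging over the shifts, we find $0\le s<2k_j$ with
\[
\sum_x\rho_j(x)^q\le2\sum_xd(x,x+s)^q .
\]

Let $\omega_x$ be the path from $x$ to $x+s$, and let $l_i(x)$ count its edges of level $i$. An edge $e$ of level $i$ lies on $\omega_x$ only if exactly one of $x$ and $x+s$ belongs to $D_e$. This happens for at most $2\min\{s,|D_e|\}\le4\min\{k_i,k_j\}$ nodes $x$.

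The path $\omega_x$ is a union of two descending paths, so it shares edges with at most two branches of level $i$. Hence
\[
l_i(x)^q\le2\sum_{\pi\text{ of level }i}|\pi|^{q-1}\,|\pi\cap\omega_x| .
\]
Summing over $x$ gives
\[
k_j^{q/2-1}\|l_i\|_q^q\le8\,k_j^{q/2-1}k_i^{-q/2}\min\{k_i,k_j\}\,z_i\le8\cdot2^{-|i-j|/3}z_i .
\]
Since $d(x,x+s)=\sum_il_i(x)$, Minkowski's inequality yields
\[
(Na_j)^{1/q}\le\sum_i\big(16\cdot2^{-|i-j|/3}z_i\big)^{1/q}.
\]
Now~(\ref{young.eq}) gives $NA(T)\lesssim Z(T)$.

\subsection*{Part (b)}
We build the tree in layers, as is common in single-sink network design~\cite{GMM01}. Here $d$, $\rho_j$, $a_j$ and the maps $c_j$ of~(\ref{centers.eq}) refer to $G$. The index $j$ runs over the values $1,9,17,\dots$ that do not exceed $n$.

Let $T_1$ consist of the single center of $c_1$, which will be the root. Given $T_j$, fix a shortest-path forest of $G$ directed toward the nodes of $T_j$. Form $T_{j+8}$ by adding the forest paths from all centers of $c_{j+8}$, and let $E_j$ be the set of new edges. The last tree $T$ is spanning, because its index exceeds $n$. The sets $E_j$ partition its edges.

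Let $\sigma_j(x)$ be the distance in $T$ from $x$ to $T_j$. It is zero for the last tree. Since $T_j$ contains the centers of $c_j$, we have $d(x,T_j)\le2\rho_j(x)$. Let $y$ be the node of $T_{j+8}$ nearest to $x$ in $T$. By construction,
\[
\sigma_j(y)=d(y,T_j)\le\sigma_{j+8}(x)+2\rho_j(x).
\]
Therefore $\sigma_j\le2\sigma_{j+8}+2\rho_j$ at every node.

Put $u_j:=k_j^{-1/(2p)}\|\sigma_j\|_q$, and note that $(Na_j)^{1/q}=k_j^{-1/(2p)}\|\rho_j\|_q$. Since $2^{-8/(2p)}\le1/4$, we get
\[
u_j\le\tfrac12u_{j+8}+2(Na_j)^{1/q}.
\]
Taking $\ell_q$ norms over $j$ gives $\sum_ju_j^q\le4^qNA(G)$. Consequently, the numbers
\[
\gamma_j:=k_j^{q/2-1}\big(\|\sigma_j\|_q^q+\|\rho_j\|_q^q\big)=u_j^q+Na_j
\]
satisfy $\sum_j\gamma_j\lesssim NA(G)$.

Now let $b_{ij}:=\sum_\pi|\pi\cap E_j|^q$, where the sum is over the branches of $T$ of level $i$. We bound $b_{ij}$ in two ways. Each uses the fact that these branches have disjoint sets of descendants.

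First, more than $k_i/2$ nodes $x$ lie below all of $\pi$, and each has $\sigma_j(x)\ge|\pi\cap E_j|$. So
\[
b_{ij}\le2\|\sigma_j\|_q^q/k_i .
\]

Second, suppose that $\pi\cap E_j$ is nonempty. Its lowest edge lies on the forest path from some center $c$ of $c_{j+8}$. That path contains all of $\pi\cap E_j$, so $|\pi\cap E_j|\le d(c,T_j)$. Distinct branches of level $i$ give distinct centers. The fiber of $c$ has more than $k_{j+8}$ nodes $x$, and each satisfies
\[
d(c,T_j)\le2\rho_{j+8}(x)+2\rho_j(x)\le4\rho_j(x).
\]
So $b_{ij}\lesssim\|\rho_j\|_q^q/k_j$.

Together, the two bounds give
\[
k_i^{q/2}b_{ij}\lesssim\frac{k_i^{q/2}k_j^{1-q/2}}{\max\{k_i,k_j\}}\,\gamma_j\le2^{-|i-j|/3}\gamma_j .
\]
By Minkowski's inequality, $z_i^{1/q}\le\sum_j(k_i^{q/2}b_{ij})^{1/q}$. Applying~(\ref{young.eq}) gives $Z(T)\lesssim\sum_j\gamma_j\lesssim NA(G)$.

\section{Derivation for Edge-Replacement Fractals with Equal Gains}\label{equal.app}

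Assume that $MR=\ell^2$ and $M=\ell^{2p}$. Constants may depend on the generator. Since $G_g$ has $M^g\asymp N$ edges, it suffices to prove that $H_p\lesssim g+1$ when every gain is one.

Given $f\in\mathbb R^V$ and $0\le i\le g$, define a function $\hat f_i$ on the edges. Its value at $e$ is the value of $f$ at the first terminal of the level-$i$ cell that contains $e$.

Let $Q$ be a cell of level $i+1$, and let $\En_Q$ denote the energy on its edges. The first terminal of any level-$i$ cell in $Q$ is joined to that of $Q$ by a chain of at most $M$ level-$i$ cells, each of resistance $R^i$. So, for each edge $e$ of $Q$,
\[
(\hat f_i(e)-\hat f_{i+1}(e))^2\le MR^i\,\En_Q(f).
\]
Summing over the $M^{i+1}$ edges of $Q$, and then over $Q$, gives
\[
\|\hat f_i-\hat f_{i+1}\|^2\le M^{i+2}R^i\,\En(f)=M^2\ell^{2i}\,\En(f).
\]
Every node is an endpoint of some edge, so we also have $\|f\|^2\le3\|\hat f_0\|^2+2\En(f)$.

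If $\hat f_i=0$, the triangle inequality now gives $\|f\|^2\lesssim\ell^{2i}\En(f)$. The condition $\hat f_i=0$ consists of at most $M^{g-i}$ linear equations. By the Courant--Fischer theorem, $\lambda_r\gtrsim\ell^{-2i}$ for all $r>M^{g-i}$. Grouping the indices by $M^{g-i}<r\le M^{g-i+1}$, we conclude that
\[
2NH_p\lesssim\sum_{i=0}^gM^{g-i+1}\ell^{2pi}=(g+1)M^{g+1}\lesssim(g+1)N .
\]

\end{document}
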